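\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\ah}{\widehat{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\lik}{\mathrm{lik}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ot}{\widetilde{O}}

\title{\huge Explore Together, Then Call:\\ The Message Complexity of Cooperative Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
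A group of $N$ agents on a graph faces one unknown decision problem for $T$ rounds, each agent with its own stream of contexts. We determine, up to logarithmic factors, how many messages the group needs in the worst case to learn as fast as a single learner that sees everything. The problem may be given by any finite model class $\cM$ whose decision-estimation coefficient is at most $d/\gamma$. This covers contextual bandits with general reward classes, linear bandits and episodic reinforcement learning. The answer depends on whether contexts react to past actions. If they do not, $\widetilde\Theta(\log|\cM|)$ messages per agent are necessary and sufficient for a large group, on every connected graph. If they do, the number is $\widetilde\Theta(\sqrt{T\log|\cM|})$, even with instantaneous broadcasts of unlimited length. In the second case we obtain the entire trade-off between regret and communication. The upper bounds come from one protocol, \textit{TeamEx}, in which teams of agents explore simultaneously and only exploring teams start calls.
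\end{abstract}

\section{Introduction}

Agents that solve the same sequential decision problem can learn faster by pooling what they observe. The servers of a recommender system are a typical example. They meet different users, but one model describes them all. Since each transmission has a price, the group would like to have the benefit of pooling while staying silent most of the time.

Madhushani and Leonard \cite{ML21} asked whether this is possible in sequential decision making, and proposed a principle: an agent should communicate when it explores. They developed it for multi-armed bandits through the ComEx protocol, with an $O(\log T)$ message bound. They named lower bounds on general graphs as the main missing piece and richer decision problems as future work. Multi-armed bandits, however, cannot tell us whether the principle is the right one. There a leader can explore for everyone and announce the best arm, at a cost independent of $T$ \cite{WPAJR20}. This shortcut is unavailable when agents see different contexts, because nobody knows who will meet the context on which the group's beliefs are wrong. This leads to our question:

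\medskip
\textit{In a general decision problem on a general graph, how many messages does a given speedup require, and is it optimal to send them when exploring?}
\medskip

Let $L$ be about $\log|\cM|$, and let $d$ measure the difficulty of exploration; with $K$ arms one can take $d=K$. Isolated agents can guarantee group regret $O(N\sqrt{dTL})$. One learner playing all $NT$ turns in sequence can guarantee $O(\sqrt{dNTL})$ \cite{FKQR21}. We say that the group has \emph{speedup} $s\in[1,N]$ if its regret is of order $N\sqrt{dTL/s}$. We prove that, for long horizons and contexts that may react to past actions, speedup $s$ costs
\begin{equation}\label{eq:budget}
B(s):=s\sqrt{TL\,\min\{1,s/d\}}
\end{equation}
messages in total, up to logarithmic factors, whatever the connected graph. So a number of messages logarithmic in $T$ is not enough in general. The reaction needed for this is mild: an item that an agent has tried is withdrawn from that agent. If instead the contexts are fixed in advance, however adversarially, full speedup costs only $\Ot(NL)$ messages.

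In both cases the principle of \cite{ML21} leads to an optimal protocol, once we make the unit that explores a team of agents. A team explores during a common stretch of time, pools its observations, and tests the model on which the group is acting. The whole network hears about the test only if the model fails it.

\medskip
\noindent\textbf{Key contributions.}
\begin{itemize}[leftmargin=20pt]
\item We introduce TeamEx, a protocol for general decision problems on arbitrary connected graphs. Its guarantees involve no eluder dimension and no assumption on the distribution of contexts.
\item For adaptive contexts we prove matching upper and lower bounds along the whole trade-off \eqref{eq:budget} (Theorems \ref{thm:ad} and \ref{thm:adlow}). The lower bound holds for all algorithms, including those that signal through silence.
\item For oblivious contexts we prove that $\Ot(L)$ messages per agent give the centralized regret, and that this is optimal (Theorems \ref{thm:ob} and \ref{thm:oblow}). Adaptivity thus leaves the worst-case centralized regret unchanged but raises the communication cost from polylogarithmic to polynomial in $T$.
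\end{itemize}

\section{Related work}

\noindent\textbf{Multi-armed bandits.} Besides \cite{ML21,WPAJR20}, the paper \cite{WHCW20} obtained near-optimal regret with $O(N\log(NK))$ communication through a server, and showed that $\Omega(N)$ is necessary. The paper \cite{BLM24} bounded individual regret on general graphs.

\smallskip
\noindent\textbf{Linear and kernel bandits.} For changing action sets in dimension $k$, the paper \cite{WHCW20} transmits $O(N^{1.5}k^3)$ numbers, and the asynchronous protocol of \cite{HWMG22} uses $\Ot(kN^2)$ messages. The paper \cite{ALGY23} found the optimal communication cost for stochastic contexts, and \cite{LWWW22} treated kernels. The protocols for adversarial contexts synchronize when the determinant of a design matrix has grown. A general model class has no such matrix.

\smallskip
\noindent\textbf{General model classes.} The closest cooperative result is FedIGW \cite{SZYS24}. For $K$ arms, a finite reward class and \emph{i.i.d.}\ contexts, it attains the centralized regret with $O(\log T)$ aggregations at a server. For one learner and adversarial contexts, the optimal rate is attained in \cite{FR20}, building on \cite{AL99}; the lower bound is from \cite{ADKLS12}. The decision-estimation coefficient is due to \cite{FKQR21} and was refined in \cite{FGH23}. Simultaneous play by $N$ agents resembles feedback delayed by $N$ steps, but the delay bounds of \cite{LECM25} for adversarial contexts give at best $N\sqrt{TL}$ here. Trade-offs for distributed prediction with adversarial payoffs appear in \cite{KLR12}.

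\smallskip
\noindent\textbf{Techniques that we borrow.} Our estimator combines tempered posteriors \cite{Z06}, the metric median \cite{NY83,HS16}, mixture likelihood-ratio tests \cite{R70} and the halving argument \cite{L88}. Exploring at a rate inversely proportional to the cost is the idea of \cite{AL99}. Our hard instance is a sequential relative of hide-and-seek \cite{S14}. Its analysis uses the product structure of transcripts, as do the distributed data processing inequalities of \cite{BGMNW16}.

\section{TeamEx: Communicate When Exploring Together}\label{sec:protocol}

This section gives the model and the protocol.

\smallskip
\noindent\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, $\lambda=2\log(2NT)$ and $\delta=e^{-3\lambda}$. Constants in $O(\cdot)$ are absolute, and a tilde hides powers of $\lambda$. The Hellinger distance $H$ is the metric defined by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}\in[0,1]$. It satisfies $\TV\le\sqrt2H$. A function of an action is extended to distributions on actions by averaging.

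\smallskip
\noindent\textbf{Cooperative decision making.} There are $N\ge2$ agents, a set of contexts, a finite set of actions, and a set of outcomes. Each outcome determines a reward in $[0,1]$. A \emph{model} $M$ assigns an outcome distribution $M(x,a)$ to each context $x$ and action $a$. Its mean reward is $\mu_M(x,a)$ and its gap is $\Delta_M(x,a)=\max_{a'}\mu_M(x,a')-\mu_M(x,a)$. In round $t$, agent $i$ sees its own context $x_t^{(i)}$, plays $A_t^{(i)}$, and observes an independent draw from $M^*(x_t^{(i)},A_t^{(i)})$. We call the pair $(i,t)$ a \emph{cell}.

Contexts are \emph{oblivious} if they are all fixed before round $1$. They are \emph{adaptive} if those of round $t$ may depend on all earlier contexts, actions and outcomes. In neither case does the environment see the agents' random coins.

\smallskip
\noindent\textbf{Assumptions:}
\begin{enumerate}[label=(\textbf{A\arabic*}),leftmargin=36pt]
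\item $M^*$ belongs to a known finite class $\cM$, and $L\ge\max\{\log|\cM|,\lambda\}$.
\item A number $d\ge1$ is known with the following property. For every context $x$, every model $\overline M$ (not necessarily in $\cM$) and every $\gamma>0$, there is a distribution $\sigma$ on actions with
\[
\Delta_M(x,\sigma)\le \frac d\gamma+\gamma\,\E_{a\sim\sigma}H^2\big(M(x,a),\overline M(x,a)\big)\qquad\text{for all }M\in\cM.
\]
\item The agents know $T$ and the communication graph, and $T\ge dL$.
\end{enumerate}
Assumption (A2) says that the decision-estimation coefficient of \cite{FKQR21} is at most $d/\gamma$. With $K$ actions it always holds with $d=K$. Section \ref{sec:more} explains this and gives other examples.

\smallskip
\noindent\textbf{Communication over a general graph.} The agents are the vertices of a connected graph $G$ of diameter $D$. After each round they may send messages to neighbors, which arrive before the next round. Our lower bounds hold in the more generous \emph{broadcast model}. There, after each round, the agents may in turn each post one message that everyone reads at once. Any algorithm on any graph can be simulated in this model with no more messages.

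\smallskip
\noindent\textbf{Regret and communication cost.} The group regret is $R(T)=\sum_{i,t}\Delta_{M^*}(x_t^{(i)},A_t^{(i)})$. The cost $\Com(T)$ is the total number of messages. On a graph, each hop to each recipient counts. A message counts once whatever its length, as in \cite{HWMG22}. The paper \cite{ML21} charges for each sample in a message, so our lower bounds apply to its cost as well.

\smallskip
\noindent\textbf{Proposed communication protocol: TeamEx.} Fix a target speedup $s\in[1,N]$ and put
\[
\eps=\sqrt{\frac{dL}{sT}},\qquad \beta=\frac Ns,\qquad \Gamma=\{\eps,2\eps,4\eps,\dots\}\cap(0,1],\qquad p_h=\frac\eps h\quad(h\in\Gamma).
\]
The elements of $\Gamma$ are called \emph{levels}. The protocol has a call rate $q$ and window lengths $n_h$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $s$ & $q$ & $n_h$\\
\midrule
adaptive tuning & any & $\sqrt{(L/T)\min\{1,s/d\}}$ & $1$\\
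oblivious tuning & $N$ & $L/T$ & $\lceil p_h/q\rceil$\\
\bottomrule
\end{tabular}
\end{center}
In both cases let $r_h=\min\{p_h,qn_h\}/\beta$.

\smallskip
\emph{Blocks.} Fix a rooted breadth-first spanning tree of $G$ and number the agents in the order of a depth-first traversal of this tree. Halving $[N]$ repeatedly, down to single agents, gives a binary tree of intervals called \emph{blocks}. At the start the root draws all shared coins and sends them down the spanning tree.

\smallskip
\emph{The public model.} Time is divided into \emph{epochs}. During an epoch all agents hold the same probability vector $\pi$ on $\cM$, initially uniform. For each $(x,a)$, consider the closed Hellinger balls that are centered at some $M(x,a)$, $M\in\cM$, and have $\pi$-mass greater than $1/2$. Let $\Mh(x,a)$ be the center of a smallest one. Ties are broken by a fixed rule.

\smallskip
\emph{Explorers.} For a context $x$, let $\ah$ be a \emph{greedy} action, that is, a best action under $\Mh$. For $h\in\Gamma$, let $\sigma_h$ be given by (A2) with $\overline M=\Mh$ and $\gamma=d/h$. Let $\sigma_h'$ follow $\sigma_h$ with probability
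\[
\theta_h=\min\{1,\,4h/\Delta_{\Mh}(x,\sigma_h)\}
\]
and play $\ah$ otherwise. The \emph{explorer} $P_h(x)$ is the uniform mixture of $\ah$ and the distributions $\sigma'_{h'}$ with $h'\in\Gamma$, $h'\le h$.

\smallskip
\emph{Teams.} For each level $h$, cut the epoch into consecutive \emph{windows} of $n_h$ rounds. For a window $I$, build a binary tree of sets of cells. Start from $[N]\times I$, split the agents along the tree of blocks, and then halve the time interval of each $\{i\}\times I$ down to single cells. The nodes of this tree are the \emph{teams} of level $h$.

\begin{definition}{\normalfont(TeamEx protocol)} An epoch runs as follows.
\begin{enumerate}[leftmargin=20pt]
\item \textbf{Activation.} When a window of level $h$ begins, each of its teams becomes \emph{active} independently with probability $p_h$. Each active team, independently with probability $r_h/p_h$, schedules a call of its block for the end of the window.
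\item \textbf{Sampling.} In each round, each agent privately draws a uniform level $h\in\Gamma$ and a candidate action from $P_h(x)$. It plays the candidate if its cell lies in an active team of level $h$. Otherwise it plays $\ah$.
\item \textbf{Calls.} In a call, the members of a block send all their observations from this epoch to the top vertex of the smallest subtree containing the block, merging messages on the way. Single agents also call themselves after every round, at no cost. Let $\lik_M(S)$ be the likelihood under $M$ of the outcomes in the collected set of cells $S$. The call \emph{rejects} $M$ if
\[
\lik_M(S)\le\delta\sum_{M'}\pi(M')\,\lik_{M'}(S).
\]
If the set $W$ of rejected models has $\pi(W)\ge1/10$, an \emph{alarm} carrying $W$ is sent to the root. An agent passes on at most one alarm per epoch.
\item \textbf{Update.} On receiving its first alarm, the root announces that the epoch ends $D$ rounds later. Windows and calls unfinished at that time are dropped. The root collects the observations $S_{\rm all}$ of the whole epoch and distributes
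\[
\pi_{\rm new}(M)\ \propto\ \pi(M)\,\mathbf 1\{M\notin W\}\,\lik_M(S_{\rm all})^{1/2}.
\]
(If all weights vanish, it uses the uniform vector.) This takes $2D$ rounds, which belong to no epoch and in which play is arbitrary.
\end{enumerate}
\end{definition}

An epoch ends within $3D$ rounds of a call that raises an alarm. Alarms and the update cost $O(N)$ messages per epoch. Every other message in an epoch belongs to the call of an exploring team.

\section{Adaptive Contexts}\label{sec:ad}

We first bound the regret and cost of TeamEx, and then show that no algorithm does better.

\begin{theorem}{\normalfont(Group regret and communication cost of TeamEx)}\label{thm:ad}
Assume (A1)--(A3). For every connected graph, every $s\in[1,N]$ and all adaptive contexts, TeamEx with the adaptive tuning satisfies
\[
\E[R(T)]=O\Big(\lambda^5N\sqrt{dTL/s}+(D+\lambda^2)NL\Big),\qquad
\E[\Com(T)]=O\big(\lambda^2B(s)+NL\big).
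\]
\end{theorem}

\begin{proofsketch}
If the median $\Mh$ is far from $M^*$ on a set of cells, then so is a third of the mass of $\pi$. A call holding such cells therefore raises an alarm, unless the next update greatly increases $\pi(M^*)$. Both events are limited by $L$. It remains to show that regret cannot build up before such a call occurs. The cells on which $\Mh$ is wrong may be placed arbitrarily, but if there are many of them, then many teams contain enough to notice. The rates $p_h$ and $r_h$ make one of these teams explore and call in time. Appendix \ref{app:upper} has the full proof.
\end{proofsketch}

\begin{theorem}{\normalfont(Lower bound for adaptive contexts)}\label{thm:adlow}
Let $d=K\ge2$ be an integer, $L\ge\lambda$, $T\ge KL$ and $s\in[1,N]$. There are a class $\cM$ of at most $e^L$ models, with $K$ actions and Bernoulli rewards, and an adaptive context rule with the following property. Every algorithm in the broadcast model with $\E[\Com(T)]\le B(s)$ for all $M^*\in\cM$ has, for some $M^*\in\cM$,
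\[
\E[R(T)]=\Omega\Big(\lambda^{-3/2}N\sqrt{KTL/s}\Big).
\]
The rule is deterministic and known to the agents. An agent's context depends only on the time and on its own past actions.
\end{theorem}

\begin{proofsketch}
Take $K=2$ and ignore $L$. The agents meet $\sqrt T$ contexts in turn, each for $\sqrt T$ rounds. The risky action is worse than the safe one by $g$, except on one unknown context, where it is better by $g$. Once an agent tries it, the context is withdrawn from that agent. Nobody can then take more than one sample, so checking a context needs about $g^{-2}$ agents to speak. With fewer than about $g^{-2}\sqrt T$ messages the group cannot check most contexts. Either most agents try most contexts, or most agents miss the good one. Both cost $Ng\sqrt T$, and we set $g^{-2}\approx s$. Appendix \ref{app:lower} has the full proof.
\end{proofsketch}

\begin{remark}{\normalfont(The trade-off)}
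If $T\ge dN^2D^2L$, the additive terms in Theorem \ref{thm:ad} are dominated for every $s$. The two theorems then give the worst-case regret, up to logarithmic factors, at every budget up to $B(N)$ and on every connected graph. Below $B(1)=\sqrt{TL/d}$ messages, cooperation gains at most logarithmic factors. At $B(N)$ it reaches the centralized rate, which cannot be improved \cite{ADKLS12}. When $N$ exceeds $d$ by a suitable power of $\lambda$, that rate takes $\widetilde\Theta(\sqrt{TL})$ messages per agent.
\end{remark}

\section{Oblivious Contexts}\label{sec:ob}

An oblivious environment cannot withdraw a context from an agent that starts to explore. Teams can therefore explore through long windows and call once at the end.

\begin{theorem}{\normalfont(Group regret and communication cost for oblivious contexts)}\label{thm:ob}
Assume (A1)--(A3). For every connected graph and all oblivious contexts, TeamEx with the oblivious tuning satisfies
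\[
\E[R(T)]=O\Big(\lambda^5\sqrt{dNTL}+(D+\lambda^2)NL\Big),\qquad \E[\Com(T)]=O(\lambda^2NL).
\]
\end{theorem}

\begin{proofsketch}
The proof of Theorem \ref{thm:ad} needs the contexts of a window to be independent of that window's coins. This now holds for windows of any length. We choose $n_h$ so that losing $h$ in every cell of one window per epoch is affordable. Appendix \ref{app:upper} treats both tunings together.
\end{proofsketch}

\begin{theorem}{\normalfont(Lower bound for oblivious contexts)}\label{thm:oblow}
Let $2\le K\le s\le N$, $L\ge\lambda$ and $T\ge KL$. There are a class $\cM$ of at most $e^L$ models, with $K$ actions and Bernoulli rewards, and a fixed context sequence with the following property. Every algorithm in the broadcast model with $\E[\Com(T)]\le sL$ for all $M^*\in\cM$ has $\E[R(T)]=\Omega(\lambda^{-3/2}N\sqrt{KTL/s})$ for some $M^*\in\cM$.
\end{theorem}

\begin{proofsketch}
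The agents face about $L/\lambda$ independent $K$-armed problems in succession, and the information bound behind Theorem \ref{thm:adlow} applies to each. See Appendix \ref{app:lower}.
\end{proofsketch}

\section{Additional Settings}\label{sec:more}

We record how several familiar problems meet our assumptions.

\smallskip
\noindent\textbf{Contextual bandits with general rewards.} Suppose that only the mean reward function is known to lie in a finite class. Rounding each reward at random to $\{0,1\}$ turns it into a class of Bernoulli models. Suppose also that, for each $x$, the vectors $\mu_M(x,\cdot)$ span a space of dimension at most $k$. This always holds with $k=K$. For every prior $\nu$ on $\cM$, the law $\sigma$ of the optimal action satisfies
\[
\big(\E_\nu\Delta_M(x,\sigma)\big)^2\le k\,\E_{a\sim\sigma}\mathrm{Var}_\nu\,\mu_M(x,a)
\]
by the information-ratio bound of \cite{RVR16}. The variance is at most $2\E_\nu H^2(M(x,a),\overline M(x,a))$ for any $\overline M$. The AM--GM inequality and the minimax theorem then give (A2) with $d=k$.

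\smallskip
\noindent\textbf{Linear bandits.} An infinite reward class can be replaced by an $(NT)^{-3}$-net in the supremum norm. After rounding, this changes the law of a run by at most $(NT)^{-2}$ in total variation. For linear rewards in $[0,1]$, with parameters and features in the unit ball of $\mathbb R^k$, we get $d=k$ and $L=O(k\lambda)$. With oblivious action sets, which may differ between agents, Theorem \ref{thm:ob} gives regret $\Ot(k\sqrt{NT}+kND)$ with $\Ot(k)$ messages per agent on every connected graph.

\smallskip
\noindent\textbf{Reinforcement learning.} Let a round be an episode, an action a policy and an outcome a trajectory, and let the context select the Markov decision process. The paper \cite{FKQR21} proves bounds of the form (A2) for tabular and several structured classes, for references $\overline M$ that are mixtures $M_\nu$ of models in $\cM$. As observed in \cite{FGH23}, arbitrary references cost only a constant factor. Indeed, convexity and the triangle inequality give $\E_\nu H^2(M,M_\nu)\le4\E_\nu H^2(M,\overline M)$ at each $(x,a)$, and the minimax theorem applies again. Theorems \ref{thm:ad} and \ref{thm:ob} therefore cover finite classes of such processes.

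\section{Discussion}

\paragraph{Limitations.} The upper bounds count messages, and these messages carry raw observations and can be long. TeamEx enumerates $\cM$, so it is not computationally efficient in general. The lower bounds concern the hardest class with given $d$ and $L$, and particular classes can need fewer messages. We have not optimized the powers of $\lambda$ or the additive terms, and we report no experiments.

\paragraph{Future extensions.} It would be useful to find the parameter of an individual class that decides whether adaptive contexts force polynomial communication. Contexts that react only after a lag should interpolate between our two regimes. Another goal is to implement the median and the tests with a regression oracle.

\section{Conclusion}

We determined the worst-case number of messages needed for cooperative decision making on any connected graph, up to logarithmic factors. For a large group, centralized regret costs about $\log|\cM|$ messages per agent with oblivious contexts and about $\sqrt{T\log|\cM|}$ with adaptive ones. In both cases it is optimal for teams to explore together and to call when they have explored.

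\appendix

\section{Proof of Theorems \ref{thm:ad} and \ref{thm:ob}}\label{app:upper}

We prove five lemmas and then combine them. Since $(NT)^{-1/2}\le\eps\le1$, the number $\ell:=|\Gamma|+1$ is $O(\lambda)$. Put
\[
\rho:=\frac{N\eps T}{L}=\frac{\beta d}{\eps},\qquad\text{so that}\qquad \rho L=N\sqrt{dTL/s}.
\]
Within an epoch, write $I(x,a)=H^2(M^*(x,a),\Mh(x,a))$. For a set $S$ of cells of the epoch, define
\[
\Err(S)=\sum_{S}I(x,a),\qquad V_M(S)=\sum_{S}H^2\big(M(x,a),M^*(x,a)\big),
\]
where the sums run over the contexts and played actions of the cells. The \emph{level of a cell} with context $x$ is
\[
h(x)=\max\Big\{h\in\Gamma:\ I\big(x,P_h(x)\big)\ge\frac{h^2}{4\ell d}\Big\},
\]
with $h(x)=0$ if the set is empty. The agents do not know it.

\begin{lemma}{\bf(Regret of a cell)}\label{lem:cell}
We have $\Delta_{M^*}(x,\ah)\le10\eps+20h(x)$, and $\Delta_{M^*}(x,P_{h}(x))\le10h+20h(x)$ for every $h\in\Gamma$.
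\end{lemma}

\begin{proof}
Drop $x$ from the notation and write $\mu^*,\Delta^*$ for $\mu_{M^*},\Delta_{M^*}$. Let $h\in\Gamma$ exceed $h(x)$. The mixture $P_h$ has at most $\ell$ components, so each component $\sigma$ has $I(\sigma)\le h^2/(4d)$. Hence
\begin{equation}\label{eq:meanerr}
|\mu^*(\sigma)-\mu_{\Mh}(\sigma)|\le\sqrt{2I(\sigma)}\le h .
\end{equation}
Since $\theta_hI(\sigma_h)\le I(\sigma'_h)$, assumption (A2) gives $\theta_h\Delta^*(\sigma_h)\le h+h/4$. On the other hand, \eqref{eq:meanerr} gives
\[
\theta_h\Delta^*(\sigma_h)\ge\theta_h\big(\mu^*(\ah)-\mu^*(\sigma_h)\big)=\mu^*(\ah)-\mu^*(\sigma_h')\ge\theta_h\Delta_{\Mh}(\sigma_h)-2h .
\]
So $\theta_h\Delta_{\Mh}(\sigma_h)<4h$, which forces $\theta_h=1$. Thus $\sigma_h'=\sigma_h$ and $\Delta^*(\sigma'_h)\le2h$. As $\ah$ is greedy, \eqref{eq:meanerr} yields $\Delta^*(\ah)\le4h$. For $h'\le h$ we have $\Delta_{\Mh}(\sigma'_{h'})\le4h$, so $\Delta^*(\sigma'_{h'})\le\Delta^*(\ah)+4h+2h\le10h$.

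We have shown that $\ah$ and every $P_{h'}$ with $h'\le h$ have gap at most $10h$. Given $h'\in\Gamma$, apply this with $h=\max\{h',2h(x)\}$. If that number is not in $\Gamma$, then $2h(x)>1$ and the claim is trivial.
\end{proof}

\begin{lemma}{\bf(The median)}\label{lem:median}
For every set $S$ of cells of an epoch, $\pi\{M:V_M(S)\ge\Err(S)/16\}\ge1/3$.
\end{lemma}

\begin{proof}
Fix $(x,a)$. Let $r$ be the least radius for which the closed ball around $M^*(x,a)$ has mass greater than $1/2$. The ball defining $\Mh(x,a)$ has radius at most $r$ and meets this ball, so $I(x,a)\le4r^2$. Call $M$ \emph{far} at $(x,a)$ if $H(M(x,a),M^*(x,a))\ge r$. By minimality of $r$, the far models have mass at least $1/2$.

Let $U_M$ be the sum of $I(x,a)$ over the cells of $S$ at which $M$ is far. Then $V_M(S)\ge U_M/4$ and $0\le U_M\le\Err(S)$, and the $\pi$-average of $U_M$ is at least $\Err(S)/2$. Hence $U_M\ge\Err(S)/4$ on a set of mass at least $1/3$.
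\end{proof}

Let $J\le T$ be the number of epochs. Let $\pi_j$ and $S_j$ be the weights and the set of cells of epoch $j$. For a block $Q$, let $S_j(Q,t)$ consist of the cells of $S_j$ with agent in $Q$ and time at most $t$.

\begin{lemma}{\bf(Few epochs and sensitive calls)}\label{lem:epochs}
With probability at least $1-7NT^2\delta$, we have $J=O(L)$, and there are integers $b_j\ge12\lambda$ with $\sum_{j\le J}b_j=O(\lambda L)$ such that every call in epoch $j$ whose set of cells $S$ has $\Err(S)\ge b_j$ meets the alarm condition.
\end{lemma}

\begin{proof}
Put $\Lambda_M(S)=\lik_M(S)/\lik_{M^*}(S)$, and let $\langle\cdot\rangle_j$ denote the average over $M\sim\pi_j$. Given the past and the current contexts and actions, the likelihood ratios of the current cells are independent. Each has mean at most $1$, and its square root has mean $1-H^2\le e^{-H^2}$. Suppose that the membership of each cell in $S$ is decided before its round's outcomes are drawn. Then $\Lambda_M(S)$ and $\Lambda_M(S)^{1/2}e^{V_M(S)}$ are final values of nonnegative supermartingales that start at $1$. This applies to $S_j$, $S_j(Q,t)$ and $S_j\setminus S_j(Q,t)$, and $\pi_j$ is determined when epoch $j$ starts.

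There are at most $2NT^2$ triples $(j,Q,t)$. By Markov's inequality, with probability at least $1-7NT^2\delta$, for all $j$ and all $S=S_j(Q,t)$ the four quantities
\begin{equation}\label{eq:good}
\langle\Lambda(S)\rangle_j,\qquad
\langle\Lambda(S_j\setminus S)\rangle_j,\qquad
\langle\Lambda(S)^{1/2}e^{V(S)}\rangle_j,\qquad
\prod_{j'\le J}\langle\Lambda(S_{j'})\rangle_{j'}
\end{equation}
are less than $1/\delta$. We work on this event. By the first bound, $M^*$ is never rejected.

Let $W_j$ be the rejected set used after epoch $j<J$, and put $W_J=\emptyset$. Define
\[
Z_j=\big\langle\mathbf 1\{M\notin W_j\}\,\Lambda(S_j)^{1/2}\big\rangle_j .
\]
Each update, including a notional one after epoch $J$, divides the weight of $M^*$ by $Z_j$. This weight starts at $1/|\cM|$ and never exceeds $1$, so
\begin{equation}\label{eq:potential}
\sum_{j\le J}\log(1/Z_j)\le L .
\end{equation}
By Cauchy--Schwarz, $Z_j^2\le(1-\pi_j(W_j))\langle\Lambda(S_j)\rangle_j$. Multiplying over $j$ gives $e^{-2L}\le0.9^{J-1}/\delta$. Hence $J=O(L)$.

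Let $S=S_j(Q,t)$. Another use of Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
Z_j^2\le\langle\Lambda(S)\rangle_j\,\langle\Lambda(S_j\setminus S)\rangle_j\le\langle\Lambda(S)\rangle_j/\delta\le\delta^{-2}.
\end{equation}
Suppose that $S$ does not meet the alarm condition. By Lemma \ref{lem:median}, models of total mass at least $1/3-1/10>1/5$ satisfy both $\Lambda_M(S)>\delta\langle\Lambda(S)\rangle_j$ and $V_M(S)\ge\Err(S)/16$. The third bound in \eqref{eq:good} then gives
\[
\langle\Lambda(S)\rangle_j<25\,\delta^{-3}e^{-\Err(S)/8}.
\]
Together with \eqref{eq:split} and $25\le1/\delta$, this shows that
\[
\Err(S)<b_j:=\big\lceil16\log(1/Z_j)+40\log(1/\delta)\big\rceil .
\]
By \eqref{eq:split}, $b_j\ge24\log(1/\delta)\ge12\lambda$. By \eqref{eq:potential} and $J=O(L)$, $\sum_jb_j=O(\lambda L)$.
\end{proof}

\begin{lemma}{\bf(Heavy nodes)}\label{lem:tree}
Give each leaf of a binary tree a weight in $[0,\kappa)$, with total $w\ge\kappa$. Call a node heavy if the leaves below it have total weight at least $\kappa$. Then at least $w/(2\kappa)$ nodes are heavy.
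\end{lemma}

\begin{proof}
The maximal non-heavy nodes partition the leaves, so there are at least $w/\kappa$ of them. Each has a heavy parent, and a parent has at most two children.
\end{proof}

For the next lemma, imagine that epoch $j$ ignores alarms and runs to round $T$, where its last windows are cut off. The true epoch is an initial segment of this run. Given $b$, we say that a window \emph{succeeds} if some call made at its end has $\Err\ge b$.

\begin{lemma}{\bf(Detection)}\label{lem:detect}
Use the adaptive tuning with adaptive contexts, or the oblivious tuning with oblivious contexts. Fix an epoch $j$, a level $h\in\Gamma$ and an integer $b\ge12\lambda$. Let $X$ be the number of cells of level $h$ up to the end of the first successful window of level $h$, or up to round $T$ if there is none. With probability at least $1-3\delta$, and surely if $b>NT$,
\[
hX=O(\lambda^3b\rho+\lambda N).
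\]
\end{lemma}

\begin{proof}
Condition on the history before the epoch. All windows and teams below are those of level $h$, and we call a cell \emph{marked} if its level is $h$. In both settings, the contexts of a window are determined independently of its team coins and private draws. With adaptive contexts this is because the window is one round. With oblivious contexts it is because they are fixed.

For a marked cell $c$, let $Y_c$ be $I(x,\text{candidate})$ if the agent drew level $h$, and $0$ otherwise. Given the past and the window's contexts, the variables $Y_c$ of the window and its team coins are independent. Moreover $Y_c\in[0,1]$ has mean at least $h^2/(4\ell^2d)$. If $c$ lies in an active team, it contributes at least $Y_c$ to $\Err$.

We use one concentration bound. Suppose that a sequence of variables in $[0,1]$ has conditional means summing to at least $2y$, where $y\ge b$. Since $e^{-z}\le1-(1-1/e)z$ on $[0,1]$,
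\begin{equation}\label{eq:chernoff}
\Prob(\text{their sum is less than }y)\le e^{y-2(1-1/e)y}\le e^{-b/4}\le\delta .
\end{equation}
Set $k=\lceil8\ell^2db/h^2\rceil$ and $m=\lceil\beta k/p_h\rceil$. Then
\begin{equation}\label{eq:m}
hm=O(\beta kh^2/\eps)=O(\lambda^2b\rho).
\end{equation}
If fewer than $m$ cells are marked, we are done. This covers the case $b>NT$.

\smallskip
\emph{Step 1: evidence accumulates.} List the marked cells in order of time. For each, take $Y_c$ times the indicator that the one-cell team $\{c\}$ is active. These variables have conditional means at least $p_hh^2/(4\ell^2d)$. Apply \eqref{eq:chernoff} to the first $m$ of them, padding the list with ones if it is shorter. Except with probability $\delta$, the total error of the group is at least $\beta b$ at the end of the window $w_0$ that contains the $m$th marked cell.

\smallskip
\emph{Step 2: accumulated evidence is collected.} If at that time one agent's own cells have error at least $b$, then $w_0$ succeeds through that agent's call to itself. Otherwise, by Lemma \ref{lem:tree}, at least $\beta/2$ blocks have error at least $b$. In each later window, each of these blocks schedules a call independently with probability $r_h$. So, except with probability $\delta$, a success occurs or the horizon ends within
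\[
w_1=\lceil6\lambda/(\beta r_h)\rceil
\]
further windows. Fewer than $m$ marked cells precede $w_0$. It remains to count those in at most $w_1+1$ windows.

\smallskip
\emph{Step 3: the case $p_h>qn_h$.} This occurs only in the adaptive tuning, where $n_h=1$, $\beta r_h=q$ and $w_1+1=O(\lambda/q)$. We claim that $h/q\le\eps T/L$. If $s\ge d$, then $h<\eps/q$ and $q^2=L/T$, which proves the claim. If $s<d$, then $1/q=\eps T/L$ and $h\le1$. Each window has $N$ cells, so the remaining windows contribute $O(\lambda Nh/q)=O(\lambda\rho)$ to $hX$.

\smallskip
\emph{Step 4: the case $p_h\le qn_h$.} Now $r_h=p_h/\beta$ and $w_1+1=O(\lambda/p_h)$. Call a window $w$ \emph{crowded} if its number $c_w$ of marked cells is at least $\beta k$. The remaining windows that are not crowded hold $O(\lambda m)$ marked cells.

In a crowded window, Lemma \ref{lem:tree} gives at least $c_w/(2k)$ teams with at least $k$ marked cells each. Put $y_w=c_wr_h/(2k)$. With probability at least $1-e^{-y_w}\ge\frac12\min\{1,y_w\}$, one of these teams is active and schedules a call. Choose the first such team in a fixed order. This choice is independent of the $Y_c$. By \eqref{eq:chernoff}, the $Y_c$ in that team sum to at least $b$ with probability at least $1/2$. So the conditional success probability $\alpha_w$ of a crowded window is at least $\frac14\min\{1,y_w\}$.

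Since $(1-\alpha)e^{\alpha}\le1$, the process $\mathbf 1\{\text{no success up to }w\}\exp(\sum_{w'\le w}\alpha_{w'})$ is a supermartingale. By the maximal inequality, except with probability $\delta$, the crowded windows before the first success satisfy $\sum_w\min\{1,y_w\}\le12\lambda$. Also
\[
c_w\le\min\{1,y_w\}\,\max\{Nn_h,\,2m\}.
\]
The successful window itself has at most $Nn_h$ cells. Therefore $X=O(\lambda m+\lambda Nn_h)$. In both tunings $hNn_h\le N+\rho$, so \eqref{eq:m} completes the proof.
\end{proof}

We now prove the two theorems. Take a union bound over Lemma \ref{lem:epochs} and over Lemma \ref{lem:detect} for all $j\le T$, $h\in\Gamma$ and $b\le NT$. Since $\delta=(2NT)^{-6}$, all their conclusions hold together with probability at least $1-1/(NT)$. In particular $\E[J]=O(L)$. The expected number of windows of level $h$ that begin is therefore at most $T/n_h+O(L)$. The coins of a window are independent of the event that it begins.

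\smallskip
\noindent\textbf{Communication cost.} The subtree spanned by a block is covered by the part of the depth-first tour between the first visits to its first and last agents. For disjoint blocks these parts share no step, and the tour has $2(N-1)$ steps. So one call of every block costs $O(\lambda N)$ messages in total. A window of level $h$ thus costs $O(\lambda Nr_h)$ in expectation. We have $r_h\le qn_h/\beta$ and $r_h\le1/\beta$, and $qT\ge L$ by (A3). Adding the alarms, the updates and the initial coins gives
\[
\E[\Com(T)]\le O(NL)+\sum_{h\in\Gamma}O(\lambda Nr_h)\Big(\frac T{n_h}+L\Big)=O(NL+\lambda^2sqT).
\]
Here $sqT=B(s)$ in the adaptive tuning and $sqT=NL$ in the oblivious tuning.

\smallskip
\noindent\textbf{Group regret.} Rounds outside epochs cost $O(NDL)$ in expectation. Consider a cell in an epoch, and average over the agent's private draws. By Lemma \ref{lem:cell}, its regret is at most $10\eps+20h(x)$, plus $10h$ for each active team of each level $h$ that contains it.

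The terms $10\eps$ add up to at most $10N\eps T=10\rho L$. A cell lies in $O(\lambda)$ teams of each level, so the team terms of one window have expectation $O(\lambda hp_hNn_h)=O(\lambda\eps Nn_h)$. Since $n_h\le2T/L$, their total over all windows and levels is $O(\lambda^2\rho L)$.

For the terms $h(x)$, work on the event above and apply Lemma \ref{lem:detect} with $b=b_j$. By Lemma \ref{lem:epochs}, epoch $j$ ends at most $3D$ rounds after the first successful window of any level. Hence
\[
\sum_{\text{cells}}h(x)\le\sum_{j\le J}\Big(3ND+\sum_{h\in\Gamma}O(\lambda^3b_j\rho+\lambda N)\Big)=O\big(\lambda^5\rho L+(D+\lambda^2)NL\big).
\]
The complementary event contributes $O(1)$ to the expectation. As $\rho L=N\sqrt{dTL/s}$, Theorems \ref{thm:ad} and \ref{thm:ob} follow.\hfill$\square$

\section{Proof of Theorems \ref{thm:adlow} and \ref{thm:oblow}}\label{app:lower}

One construction serves both theorems. Symbols introduced in Appendix \ref{app:upper} are reused here with new meanings. Let $J=\lfloor L/\lambda\rfloor\ge L/(2\lambda)$, and choose parameters as follows.
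\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $u$ & $v$ & $m$ & budget $B$\\
\midrule
Theorem \ref{thm:adlow} & $\lceil(K-1)/s\rceil$ & $1$ & $\lfloor\sqrt{T/(Ju)}\rfloor$ & $B(s)$\\
Theorem \ref{thm:oblow} & $\lfloor T/J\rfloor$ & $u$ & $1$ & $sL$\\
\bottomrule
\end{tabular}
\end{center}
The integers $u,v,m$ are positive because $T\ge KL$. Put $n=mu$, $P=Jm$ and $g^2=c_0K/(su\lambda^2)$, where $c_0\le1/1800$ is a positive absolute constant fixed below. In both cases
\begin{equation}\label{eq:params}
Pn\le T,\qquad P\sqrt u\ge\tfrac12\sqrt{TJ},\qquad B/P\le4s\lambda,\qquad 30g\sqrt{\lambda v}\le1 .
\end{equation}
In the first row of the table, the third inequality uses $\min\{1,s/K\}\le2/u$ and the fourth uses $su\ge K/2$. In the second row, the fourth uses $s\ge K$.

\smallskip
\noindent\textbf{Contexts.} The first $Pn$ rounds form $J$ \emph{chapters}, each made of $m$ \emph{pages} of $n$ rounds. One action is \emph{safe} and the other $K-1$ are \emph{risky}. When a page begins, every risky action is \emph{open} for every agent. An action closes for an agent once that agent has played it $v$ times on the page. The agent's context consists of the page number and its set of open actions. After $u$ risky plays on the page, the agent gets a \emph{blank} context for the rest of the page. Rounds after $Pn$ are blank.

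For Theorem \ref{thm:oblow} we have $u=v=n$. Nothing then changes before a page ends, so the contexts are oblivious.

\smallskip
\noindent\textbf{Models.} In each chapter, a model has either no \emph{needle} or one needle, which is a pair of a page and a risky action. Rewards are Bernoulli. The safe action has mean $1/2$, and so does every action on the blank context. On other contexts a risky action has mean $1/2-g$, except that the needle action has mean $1/2+g$ on the needle page while it is open. There are $(1+m(K-1))^J\le(KT)^J\le e^{\lambda J}\le e^L$ models.

Draw $M^*$ from the following prior. Independently in each chapter, there is no needle with probability $1/2$, and otherwise the needle is uniform.

Fix a page. Let $\Prob_0$ be the law of the run given that its chapter has no needle. Let $\Prob_a$ be the law given that the needle is action $a$ on this page. Let $c$ be the expected number of messages posted during the page under $\Prob_0$. An agent's \emph{history} means its contexts, actions and rewards on the page.

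\begin{lemma}{\bf(Information in messages and silences)}\label{lem:info}
Put $\eta=900g^2\lambda u$. For any agent $i$, let $\TV_a$ be the total variation distance between the laws of its history under $\Prob_0$ and $\Prob_a$. There is an absolute constant $C_0$ such that
\[
\frac1{K-1}\sum_a\TV_a\le\frac1{100}+\sqrt{\frac{C_0\,\eta\,(c+1)}{K-1}} .
\]
\end{lemma}

\begin{proof}
The agents' coins and the run before the page have the same law under all these measures. Condition on them, so that the algorithm is deterministic. The unconditional claim follows by Jensen's inequality.

Give each agent independent reward tapes. There is one tape of length $v$ for each risky action, read while that action is open. Further tapes serve all other plays, and their laws do not depend on the needle.

\smallskip
\emph{Truncation.} On an agent's tape for action $a$, the log-likelihood ratio of $\Prob_a$ to $\Prob_0$ for the first $r$ entries is a sum of $r$ independent terms $\pm z$, where $z=\log\frac{1+2g}{1-2g}\le5g$. Under $\Prob_a$ its mean is $2gzr\le10g\sqrt r$. By Hoeffding's inequality, its absolute value exceeds $25g\sqrt{\lambda r}$ with probability at most $2e^{-4\lambda}$.

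Define $\Prob_a'$ like $\Prob_a$, except that after the first such violation on a tape, the rest of that tape is drawn as under $\Prob_0$. Then $\TV(\Prob_a,\Prob_a')\le2Nve^{-4\lambda}\le1/100$, and the agents' tapes remain independent. The log-likelihood ratio of $\Prob_a'$ to $\Prob_0$ for the first $r$ entries is always at most $30g\sqrt{\lambda r}$ in absolute value.

A partial history of an agent reads some number $r_a\le v$ of entries from tape $a$, with $\sum_ar_a\le u$. Let $Z_a$ be the log-likelihood ratio of $\Prob'_a$ to $\Prob_0$ for these entries. By \eqref{eq:params}, the vector $Z=(Z_a)_a$ always satisfies
\begin{equation}\label{eq:Z}
\|Z\|_\infty\le1,\qquad\|Z\|_2^2\le\eta .
\end{equation}

\smallskip
\emph{Conditioning on the transcript.} The transcript of the page has one slot for each round and agent, which holds a message or silence. Fix a prefix of it. Given the prefix, each agent's history so far is a function of its own tapes. The prefix occurs exactly when each agent's history is consistent with that agent's slots, and this is a product event. So, given the prefix, the law of any one agent's history under $\Prob_a'$ has density
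\[
F_a=\frac{e^{Z_a}}{\E_0[e^{Z_a}\mid\text{prefix}]}
\]
with respect to its law under $\Prob_0$. By \eqref{eq:Z}, $F_a\ge e^{-2}$ and $|F_a-1|\le e^2\,\E'|Z_a-Z_a'|$, where $\E'$ averages over a conditionally independent copy $Z'$. Hence, always,
\[
\|F-\mathbf 1\|_2^2\le\eta':=4e^4\eta .
\]

\smallskip
\emph{One slot.} The content of the next slot is a function of its owner's history. Its likelihood ratio $\overline F_a$ is a conditional expectation of $F_a$. Thus $\overline F_a\ge e^{-2}$, $\|\overline F-\mathbf 1\|_2^2\le\eta'$ and $\E_0\overline F=\mathbf 1$, all given the prefix.

Let $p$ be the conditional $\Prob_0$-probability that the slot holds a message. Messages contribute at most $p\eta'$ to $\E_0\|\overline F-\mathbf 1\|_2^2$. If $p<1$, the identity $\E_0\overline F=\mathbf 1$ shows that on silence $\|\overline F-\mathbf 1\|_2\le\frac p{1-p}\sqrt{\eta'}$. So silence contributes at most
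\[
(1-p)\min\Big\{1,\frac p{1-p}\Big\}^2\eta'\le p\eta' .
\]
Using $y-1-\log y\le(y-1)^2/y$, we obtain
\[
\sum_a\E_0[-\log\overline F_a\mid\text{prefix}]\le2e^2\eta'p .
\]

\smallskip
\emph{Summing.} By the chain rule, the Kullback--Leibler divergences between the laws of the transcript under $\Prob_0$ and $\Prob_a'$ sum over $a$ to at most $2e^2\eta'c$. Appending the full history of agent $i$ adds at most $e^2\eta'$, by the same inequality applied to $F$. Pinsker's inequality, Jensen's inequality and the truncation error give the claim.
\end{proof}

We now prove the two theorems. Each chapter has no needle with probability $1/2$, so the values $c$ of the $P$ pages sum to at most $2B$. By \eqref{eq:params} their average is at most $8s\lambda$. Also $\eta=900c_0K/(s\lambda)$. By Lemma \ref{lem:info} and Jensen's inequality, the average of $\TV_a$ over pages, agents and risky actions is at most
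\begin{equation}\label{eq:avgtv}
\frac1{100}+\sqrt{16200\,C_0c_0}\le\frac12 ,
\end{equation}
once $c_0$ is small enough.

Fix a page and an agent. Let $\phi\in[0,1]$ be the number of its risky plays on non-blank contexts of the page, divided by $u$. Under $\Prob_0$, its regret on the page is $gu\phi$. Under $\Prob_a$, its regret on the page is at least $gn\psi_a$, where
\[
\psi_a=\begin{cases}\mathbf 1\{\phi<1\text{ and the agent never plays }a\text{ on the page}\}&\text{for Theorem \ref{thm:adlow}},\\[2pt] 1-\phi&\text{for Theorem \ref{thm:oblow}}.\end{cases}
\]
In the first case, $\psi_a=1$ means that the needle stays open and unplayed for all $n$ rounds. In the second case, $n\psi_a$ counts the safe plays.

Each $\psi_a$ is a function of the history with values in $[0,1]$, and
\[
\frac1{K-1}\sum_a\psi_a\ge1-2\phi .
\]
In the first case this holds because $\mathbf 1\{\phi<1\}\ge1-\phi$ and, when $\phi<1$, the fraction of risky actions played is at most $u\phi/(K-1)\le\phi$. In the second case it is immediate.

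The prior gives weight $1/2$ to $\Prob_0$ and weight $1/(2m(K-1))$ to each $\Prob_a$. Since $n=mu$, the expected regret of this agent on this page is at least
\begin{align*}
\frac{gu}2\Big(\E_0\phi+\frac1{K-1}\sum_a\E_a\psi_a\Big)
&\ge\frac{gu}4\Big(2\E_0\phi+\frac1{K-1}\sum_a(\E_0\psi_a-\TV_a)\Big)\\
&\ge\frac{gu}4\Big(1-\frac1{K-1}\sum_a\TV_a\Big).
\end{align*}
Sum over agents and pages, and use \eqref{eq:avgtv} and \eqref{eq:params}. The expected group regret under the prior is at least
\[
\frac{NPgu}8=\frac{NP\sqrt u}{8\lambda}\sqrt{\frac{c_0K}s}\ge\frac N{16\lambda}\sqrt{\frac{c_0KTJ}{s}}=\Omega\Big(\lambda^{-3/2}N\sqrt{KTL/s}\Big).
\]
Some model in $\cM$ has at least this expected regret. This proves Theorems \ref{thm:adlow} and \ref{thm:oblow}.\hfill$\square$

\end{document}
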